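# The Minimax L₁ Distance in Density Estimation under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We evaluate the smallest expected $L_1$ distance that a density estimator can guarantee over a periodic Sobolev ball of dominating mixed smoothness $\beta>\frac12$. In $d\ge2$ dimensions it is asymptotic to $(2/\pi)^{1/2}$ times the square root of Pinsker's minimax $L_2$ risk, and so has a closed form. An explicit nonlinear correction of a kernel estimator attains this bound without knowledge of the smoothness or the radius. No linear estimator attains it. In one dimension the formula fails: the minimax distance is strictly larger, although we do not find its value. The main tool is a Gaussian inequality between the $L_1$ and $L_2$ norms of hyperbolic Haar sums with uniformly small coefficients.

*Key words and phrases:* adaptive estimation, Haar basis, kernel estimator, $L_1$ distance, minimax constant, mixed smoothness.

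## 1. INTRODUCTION

The case for measuring the error of a density estimator in $L_1$ was made by Devroye and Györfi [6]. Hall and Wand [13] showed how to minimize that error. They wrote it as the integrated absolute value of a bias plus a Normal variable, and found the best smoothing parameter for kernel estimators, histograms and frequency polygons. This identifies the best member of a given family. It leaves open how small $L_1$ distance can be made by an arbitrary estimator, and whether a well-tuned kernel estimator reaches that limit. For $L_2$ distance over Sobolev balls both questions were settled by Pinsker [18] and Efroimovich and Pinsker [9]: the minimax risk has an explicit constant, and a linear estimator attains it.

We answer the two questions for $L_1$ distance, over periodic Sobolev balls of mixed smoothness $\beta>\frac12$ in $d\ge2$ dimensions. For these classes we prove the following.

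(i) The minimax $L_1$ distance is asymptotic to $(2/\pi)^{1/2}r_n$, where $r_n^2$ is Pinsker's risk. There is a corresponding formula for $L_q$ distance, $1\le q\le2$. The condition $d\ge2$ is necessary, since for $d=1$ the minimax $L_1$ distance is strictly larger (Section 2).

(ii) Every linear estimator falls short of $(2/\pi)^{1/2}r_n$. Its maximum $L_1$ distance is bounded below by the minimum of one of Hall and Wand's functions $\lambda(u)$ (Section 2).

(iii) One data-driven estimator attains the bounds in (i) for all $\beta>\frac12$, all radii and all $1\le q\le2$. It is obtained by moving the Haar coefficients of a kernel estimator towards their empirical values (Section 3).

Numerical values of the constants appear in Section 4, and the proofs in Section 5.

Minimax *rates* in $L_q$ are classical [14]; for density estimation under mixed smoothness see [1, 5]. Exact constants are available for $L_2$ loss, including adaptive [8] and tensor product [15] versions, and for uniform loss [16]. Guerre and Tsybakov [12] found $L_q$ constants in white noise for analytic functions, where bias is negligible. Devroye and Lugosi [7] select a window that is within a factor 3 of the best in $L_1$, but their comparison is with other kernel estimators. To our knowledge, no $L_1$ minimax constant has previously been evaluated for a Sobolev class. Isotropic Sobolev classes in $d\ge2$ dimensions are not treated here.

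Throughout, $X_1,\dots,X_n$ are independent with density $f$ on $I^d=[0,1)^d$, viewed as a torus. For a function $g$ we put $\bar g=n^{-1}\sum g(X_i)$. The variable $Z$ is standard Normal and independent of everything else, with density $\phi$ and distribution function $\Phi$. We write $\gamma_q=(E|Z|^q)^{1/q}$, so that $\gamma_1=(2/\pi)^{1/2}$.

## 2. ASYMPTOTIC MINIMAX L₁ DISTANCE

The functions $\psi_k(x)=\cos2\pi k\cdot x+\sin2\pi k\cdot x$, $k\in\mathbb Z^d$, form an orthonormal basis, and $\psi_k^2+\psi_{-k}^2=2$. Put
$$
\nu_k=\prod_{i=1}^d(1+4\pi^2k_i^2)^{1/2},\qquad \|g\|_{(\beta)}^2=\sum_k\nu_k^{2\beta}\langle g,\psi_k\rangle^2 .
$$
For example, when $d=2$ and $\beta=1$ this squared norm is $\int\{g^2+(\partial_1g)^2+(\partial_2g)^2+(\partial_1\partial_2g)^2\}$.

Fix $\beta>\frac12$ and $L>0$. Let $\mathcal F=\mathcal F(\beta,L)$ be the set of densities with $\|f-1\|_{(\beta)}\le L$. They are uniformly bounded, because $\sum\nu_k^{-2\beta}<\infty$. Our object is
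$$
R_{n,q}=\inf_{\hat f}\sup_{f\in\mathcal F}\big(E\|\hat f-f\|_q^q\big)^{1/q},
$$
the infimum being over all estimators.

We first recall the $L_2$ theory. Let $N(T)=\#\{k:\nu_k<T\}$. When $d=1$, $N(T)=T/\pi+O(1)$. Using this in the last coordinate, and summing by parts over the others, gives by induction (compare [17])
$$
N(T)\sim\frac{T(\log T)^{d-1}}{\pi^d(d-1)!},\qquad\text{whence}\qquad \frac1{N(T)}\sum_{\nu_k<T}F(\nu_k/T)\to\int_0^1F \tag{2.1}
$$
for continuous $F$. Define
$$
T_n=\left\{\frac{\pi^d(d-1)!\,(\beta+1)(2\beta+1)^dL^2\,n}{\beta(\log n)^{d-1}}\right\}^{1/(2\beta+1)},\qquad r_n=(2\beta+1)^{1/2}LT_n^{-\beta}.
$$
Then $N(T_n)/n\sim r_n^2(\beta+1)/\beta$ and $N(T_n)=o(n^{1/2})$.

Pinsker's estimator is
$$
\hat f_{\beta,T}=1+\sum_kw_k\bar\psi_k\psi_k,\qquad w_0=0,\quad w_k=\{1-(\nu_k/T)^\beta\}_+\quad(k\ne0). \tag{2.2}
$$
It is a kernel estimator, with kernel $1+\sum w_k\cos2\pi k\cdot x$. On $\mathcal F$ its integrated squared bias is at most $L^2T^{-2\beta}$, and its integrated variance is at most $n^{-1}\sum w_k^2$. When $T=T_n/u^2$, these bounds are asymptotic to
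$$
(r_nb_0u^{2\beta})^2\quad\text{and}\quad(r_n\sigma_0/u)^2,\qquad\text{where}\quad b_0^2=\frac1{2\beta+1},\quad\sigma_0^2=\frac{2\beta}{2\beta+1}. \tag{2.3}
$$
Their sum is least at $u=1$, where it equals $r_n^2$. Pinsker's theorem states that $R_{n,2}\sim r_n$.

**THEOREM 2.1.** *Let $\beta>\frac12$ and $L>0$.*

*(a) If $d\ge2$ and $1\le q\le2$, then $R_{n,q}\sim\gamma_qr_n$. In particular,*
$$
R_{n,1}\sim\left\{\frac{2(2\beta+1)}{\pi}\right\}^{1/2}L^{1/(2\beta+1)}\left\{\frac{\beta(\log n)^{d-1}}{\pi^d(d-1)!\,(\beta+1)(2\beta+1)^d\,n}\right\}^{\beta/(2\beta+1)} .
$$

*(b) If $d=1$, then $\liminf R_{n,1}/r_n>(2/\pi)^{1/2}$.*

The lower bound in (a) is to be expected, since under Pinsker's Gaussian prior the error at each point is nearly Normal. The difficulty lies in the upper bound. For an individual $f$ the values of the bias need not be Normally distributed. The bias may be a sinusoid, for instance, which has a larger ratio of $L_1$ norm to $L_2$ norm. The function of Hall and Wand [13, (2.11)] for a sinusoidal bias is
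$$
\lambda(u)=\int_0^1dx\int_{-\infty}^\infty\big|u^{2\beta}b_0\,2^{1/2}\cos2\pi x-u^{-1}\sigma_0z\big|\,\phi(z)\,dz .
$$
Put $\kappa_\beta=\min_{u>0}\lambda(u)$.

Call an estimator *linear* if it has the form $n^{-1}\sum K(x,X_i)$, where $K$ is integrable and nonrandom and may depend on $n$, $\beta$ and $L$. Kernel estimators, histograms and frequency polygons with nonrandom smoothing parameters are linear. Let $R_{n,1}^{\rm lin}$ be the version of $R_{n,1}$ in which only linear estimators compete.

**THEOREM 2.2** ($d\ge1$)**.** *If $\beta>\frac12$ and $L>0$, then*
$$
(2/\pi)^{1/2}<\kappa_\beta\le\liminf R^{\rm lin}_{n,1}/r_n\le\limsup R^{\rm lin}_{n,1}/r_n\le(2/\pi)^{\beta/(2\beta+1)} .
$$

Thus for $d\ge2$ linear estimators are asymptotically minimax in $L_2$, but not in $L_1$.

## 3. ADAPTIVE ATTAINMENT OF MINIMAX L₁ DISTANCE

In two or more dimensions, an error whose $L_1$ norm is too large for its $L_2$ norm must have some large Haar coefficients. The data reveal those coefficients, and so they can be repaired.

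Let $E_j$ denote averaging over dyadic intervals of length $2^{-j}$, and put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$. For a vector $j$ of $d$ nonnegative integers, put $\Delta_j=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$. A function in the range of $\Delta_j$ will be called a *block* of index $j$ and *level* $|j|=\sum j_i$.

The tensor Haar functions of index $j$ form an orthonormal basis of this range. They have disjoint supports and are bounded by $2^{|j|/2}$. Let $\mathcal H_m$ be the set of Haar functions of level $m$, and $D_m$ their number. Then $D_m$ is nondecreasing, $D_m\asymp2^m(m+1)^{d-1}$, and $\sum_{h\in\mathcal H_m}h^2\equiv D_m$.

**THEOREM 3.1** ($d\ge2$)**.** *Let $1\le q\le2$. There are $C,c>0$, depending only on $d$ and $q$, with the following property. If $m\ge1$, and $g$ is a linear combination of Haar functions of levels at most $m$ whose coefficients are all bounded in absolute value by $D_m^{-1/2}$, then*
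$$
\|g\|_q\le\gamma_q\|g\|_2+Cm^{-c}.
$$

This is false for $d=1$, as a Rademacher function shows. Sums of this kind arise in work on the small ball inequality. For coefficients of equal modulus on a single level, Bilyk, Lacey and Vagharshakyan [3] show that the square function is nearly constant. With arbitrary bounded coefficients it need not be. We must then exclude the possibility that $g$ behaves like a stopped random walk, whose modulus can be almost constant.

We now define the correction. Let $\hat f\in L_2$ be any estimator. Put $A=\log\log n$ and $\rho_m=\{D_m/(nA)\}^{1/2}$, and let $J$ be the largest $m$ with $D_m\le n^{1/2}$. Writing $S(t)=\operatorname{sgn}(t)(|t|-An^{-1/2})_+$, define
$$
s_m=\sum_{h\in\mathcal H_m}S\big(\bar h-\langle\hat f,h\rangle\big)h,\qquad \tilde f=\hat f+\sum_{m=0}^J\big(1-\rho_m/\|s_m\|_2\big)_+\,s_m . \tag{3.1}
$$
A term with $s_m=0$ is zero. The idea of restricting how far an estimate may move from the raw observation is that of the limited translation rules of Efron and Morris [10].

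Let $\Pi_m$ be the projection onto levels greater than $m$.

**THEOREM 3.2** ($d\ge2$)**.** *Let $f\le B$, $1\le q\le2$ and $n\ge n_0(d,B)$. There is a random variable $\zeta\ge0$, with $E\zeta^2\le Cn^{-1}\log n$, such that for every $\hat f\in L_2$ and every $1\le m\le J$,*
$$
\|\tilde f-f\|_q\le\gamma_q\|\hat f-f\|_2+\|\Pi_m(\hat f-f)\|_2+C\big(Am^{-c}+A^{-1/2}\big)(D_m/n)^{1/2}+4\zeta .
$$
*The constants $C,c>0$ depend only on $d$, $q$ and $B$.*

The correction therefore turns an $L_2$ bound into an $L_1$ bound that is smaller by the factor $(2/\pi)^{1/2}$, whenever the last three terms are negligible.

It remains to choose $\hat f$. Put $n_2=\lceil n/\log n\rceil$ and $n_1=n-n_2$. From the first $n_1$ observations compute the estimators $\hat f_{b,T}$ of (2.2), for $b=\frac12+i/n$ with $0\le i\le n^2$, and for positive integers $T$ with $N(T)\le n^{1/2}$. Let $\hat f$ be a candidate $g$ that minimizes
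$$
\|g\|_2^2-2n_2^{-1}\sum_{i>n_1}g(X_i),
$$
and let $\tilde f$ be its correction (3.1). Neither step involves $\beta$, $L$ or $q$.

**THEOREM 3.3** ($d\ge2$)**.** *For every $\beta>\frac12$, $L>0$ and $1\le q\le2$, this estimator satisfies*
$$
\sup_{f\in\mathcal F(\beta,L)}\big(E\|\tilde f-f\|_q^2\big)^{1/2}\le\{\gamma_q+o(1)\}\,r_n .
$$

Since $\int\tilde f=1$, we have $\|\tilde f-f\|_1=2\int(\tilde f-f)_+$. Replacing $\tilde f$ by $\tilde f_+/\int\tilde f_+$ does not increase this quantity. The $L_1$ bound is thus attained by a proper density.

## 4. NUMERICAL VALUES

When $d=2$, Theorem 2.1 gives, with constants rounded,
$$
R_{n,1}\sim0.246\,L^{1/3}(n^{-1}\log n)^{1/3}\quad(\beta=1),\qquad R_{n,1}\sim0.168\,L^{1/5}(n^{-1}\log n)^{2/5}\quad(\beta=2).
$$
To evaluate $\kappa_\beta$, put $y=u^{4\beta+2}/(2\beta)$ and expand:
$$
\lambda(u)=(2/\pi)^{1/2}\sigma_0u^{-1}\big(1+y/2-y^2/16+y^3/96-\cdots\big).
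$$
The minimum is near $y=0.450$ for $\beta=1$, and near $y=0.236$ for $\beta=2$.

**TABLE 4.1.** Asymptotic $L_1$ distances as multiples of $r_n$.

| $\beta$ | Minimax, $d\ge2$ | Linear, lower bound | Linear, upper bound |
|---|---|---|---|
| 1 | 0.798 | 0.804 | 0.860 |
| 2 | 0.798 | 0.800 | 0.835 |

The price of linearity is positive but small. For $\beta=2$, Pinsker's kernel, suitably tuned, is asymptotically within 5% of the best of all estimators in every dimension, including $d=1$. The remainders in our bounds decrease very slowly, and we make no claim about moderate sample sizes.

## 5. PROOFS

The letters $C$ and $c$ stand for positive constants whose values may change from line to line.

### Proof of Theorem 2.1

The upper bound in (a) follows from Theorem 3.3. Both lower bounds use the Ziv–Zakai method, in the vector form of [2].

**(i) A family of priors.** Fix $\frac12\le t<1$, and put $T=tT_n$ and $N=N(T)$. Sums over $k$ are restricted to $\nu_k<T$. With $w_k$ as in (2.2), let
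$$
v_k=\frac{w_k}{n(1-w_k)},\qquad r^2=\frac1n\sum w_k,\qquad\sigma^2=\frac{\sum w_k^2}{\sum w_k}.
$$
By (2.1), $r^2\sim tr_n^2$, $\sigma\to\sigma_0$ and $\sum\nu_k^{2\beta}v_k\to t^{2\beta+1}L^2$. Also $\nu_k^{2\beta}v_k\le T^{2\beta}/n\le C/N$.

Let $p$ be a fixed positive symmetric density with variance one and finite fourth moment. Let $\xi\in\mathbb R^N$ have independent components with density $p$, and let $O$ be an orthogonal matrix. Put
$$
f_\xi=1+\sum v_k^{1/2}(O\xi)_k\psi_k .
$$
The quadratic form $\|f_\xi-1\|_{(\beta)}^2$ has mean tending to $t^{2\beta+1}L^2<L^2$. Its variance is at most $C\sum(\nu_k^{2\beta}v_k)^2=O(1/N)$. Moreover
$$
E\|f_\xi-1\|_\infty\le CN^{-1/2}\sum\nu_k^{-\beta}\to0,
$$
because the sum has $N$ terms, taken from a fixed square summable sequence.

Fix $x\in I^d$ and $s>0$. Put $\alpha_k=\{w_k(1-w_k)/(nr^2)\}^{1/2}$, and define $a\in\mathbb R^N$ by $(Oa)_k=\alpha_k\psi_k(x)$. Then $\sum a_j^2=1-\sigma^2$ and $f_{\xi+sa}=f_\xi+s\delta$, where
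$$
\delta(y)=(nr)^{-1}\sum w_k\cos2\pi k\cdot(y-x).
$$
This function satisfies
$$
\delta(x)=\|\delta\|_\infty=r,\qquad\int\delta=0,\qquad n\|\delta\|_2^2=\sigma^2,\qquad\|\delta\|^2_{(\beta)}\le T^{2\beta}/n\to0 .
$$
Hence there are sets $G_n$, with $P(\xi\in G_n)\to1$, on which $f_\xi$ and $f_{\xi+sa}$ lie in $\mathcal F$ and $\|f_\xi-1\|_\infty\to0$ uniformly.

**(ii) The basic inequality.** For any estimator $\hat f$, let $\pi_s(x)$ be the joint probability that $f_\xi\in\mathcal F$ and $|\hat f(x)-f_\xi(x)|\ge sr/2$. Then
$$
\sup_{\mathcal F}E\|\hat f-f\|_q^q\ge(r/2)^q\int dx\int_0^\infty qs^{q-1}\pi_s(x)\,ds. \tag{5.1}
$$
Split $\pi_s(x)$ into its upper and lower tails, and in the lower tail replace $\xi$ by $\xi+sa$. The two events become $\{\hat f(x)\ge f_\xi(x)+sr/2\}$ and $\{\hat f(x)\le f_\xi(x)+sr/2\}$, which cover the sample space. Therefore
$$
\pi_s(x)\ge E\left[I(\xi\in G_n)\min\left\{1,\ \prod_j\frac{p(\xi_j+sa_j)}{p(\xi_j)}\prod_{i=1}^n\Big(1+\frac{s\delta(X_i)}{f_\xi(X_i)}\Big)\right\}\right].
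$$
Given $\xi\in G_n$, the variables $s\delta(X_i)/f_\xi(X_i)$ are independent and centred. They are $O(r)$, and their variances sum to $s^2\sigma^2+o(1)$. So the logarithm of the second product is asymptotically $N(-s^2\sigma^2/2,\,s^2\sigma^2)$, uniformly on $G_n$. The translates of $\min(1,e^y)$ are uniformly bounded and Lipschitz. Consequently, for each $x$ and $s$,
$$
\pi_s(x)\ge E\min(1,e^\Lambda)-o(1),\qquad\Lambda=\sum_j\log\frac{p(\xi_j+sa_j)}{p(\xi_j)}-s\sigma Z-\frac{s^2\sigma^2}2, \tag{5.2}
$$
where the $o(1)$ does not depend on $\hat f$.

**(iii) The lower bound in (a).** Take $p=\phi$. Then $\Lambda$ is $N(-s^2/2,s^2)$, and $E\min(1,e^\Lambda)=P(|Z|\ge s/2)$. By (5.1) and Fatou's lemma, $\liminf R_{n,q}/r_n\ge t^{1/2}\gamma_q$. Now let $t\to1$.

**(iv) Proof of (b).** Here $|k|\le(N-1)/2$, and we take $O_{kj}=N^{-1/2}\psi_k(j/N)$ for $0\le j<N$. Then
$$
a_j=N^{-1/2}\sum_k\alpha_k\cos2\pi k(x-j/N).
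$$
If $j/N$ is the grid point nearest to $x$ on the circle, every cosine is nonnegative. For $N/8\le|k|\le N/4$ the cosine is at least $2^{-1/2}$ and $\alpha_k\ge cN^{-1/2}$. Hence $\sum a_j^4\ge c$ for large $n$. In this part the constants do not depend on $x$, on $t$, or on the small number $\epsilon>0$ below.

Take
$$
p(y)=\phi(y)-\epsilon\pi^{-1/2}(d/dy)^4e^{-y^2}.
$$
For small $\epsilon$ this is an admissible density. The function $U=\log(p/\phi)$ is even, and $|U'|+|U''|\le C\epsilon$. The characteristic function of $p$ is $e^{-z^2/2}\{1-\epsilon\omega(z)\}$, where $\omega(z)=z^4e^{z^2/4}$.

Let $W=\sum a_j\xi_j+\sigma Z$. Since $y^2\le2\sinh y$ for $y\ge0$, we have $1+\omega(z)/16\le e^{z^2/2}$. Expanding the product gives, for $\epsilon\le1/16$,
$$
\Big|\prod_j\{1-\epsilon\omega(a_jz)\}-1+\epsilon\sum_j\omega(a_jz)\Big|\le(16\epsilon)^2\big\{e^{(1-\sigma^2)z^2/2}-1\big\}.
$$
Substitute this in $E|W|=(2/\pi)\int_0^\infty(1-E\cos zW)z^{-2}dz$, and use $\omega(z)\ge z^4$. We obtain
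$$
E|W|\ge\gamma_1\Big(1+\epsilon\sum a_j^4\Big)-C\epsilon^2\ge\gamma_1+c\epsilon-C\epsilon^2. \tag{5.3}
$$

Next write $\Lambda=\Lambda_0+\Xi$, where
$$
\Lambda_0=-sW-s^2/2,\qquad\Xi=\sum_j\{U(\xi_j+sa_j)-U(\xi_j)\}.
$$
Weighting by $e^\Lambda$ shifts the law of $W$ by $-s$. Therefore
$$
P(|W|\ge s/2)=E\{I(\Lambda_0\ge0)+e^\Lambda I(\Lambda_0<0)\}.
$$
The integrand equals $\min(1,e^\Lambda)$ unless $|\Lambda|\le|\Xi|$. In that case the two differ by at most $|\Xi|e^{|\Xi|}$. Given $\xi$, the variable $\Lambda$ has a density bounded by $C/s$. Hence
$$
P(|W|\ge s/2)-E\min(1,e^\Lambda)\le Cs^{-1}E\big(\Xi^2e^{|\Xi|}\big). \tag{5.4}
$$
The summands of $\Xi$ are independent and bounded by $C\epsilon s|a_j|$. Since $EU'(\xi_j)=0$, we also have $|E\Xi|\le C\epsilon s^2$. By Hoeffding's inequality, the right side of (5.4) is at most $C\epsilon^2s(1+s)^2$ for $s\le s_0=\epsilon^{-1/5}$. Its integral over $(0,s_0)$ is $O(\epsilon^{6/5})$.

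Finally, $EW^8\le C$, so that
$$
\tfrac12\int_0^{s_0}P(|W|\ge s/2)\,ds\ge E|W|-C\epsilon^{7/5}.
$$
Combining this with (5.1)–(5.4), and using bounded convergence, gives
$$
\liminf R_{n,1}/r_n\ge t^{1/2}\big(\gamma_1+c\epsilon-C\epsilon^{6/5}\big).
$$
Choose $\epsilon$ small and then let $t\to1$. ∎

### Proof of Theorem 2.2

We use the following form of the Berry–Esseen theorem [6, p. 90]. If $Y_i$ are independent, identically distributed, centred and bounded by $M$, and their sum has variance $\sigma^2$, then
$$
\sup_b\Big|E\big|b+\textstyle\sum Y_i\big|-E|b+\sigma Z|\Big|\le CM. \tag{5.5}
$$
Write $r=r_n$. Let $Y=2^{1/2}\cos2\pi U$ with $U$ uniform on $[0,1]$, so that $\lambda(u)=E|u^{2\beta}b_0Y+u^{-1}\sigma_0Z|$.

**(i) The strict inequality.** The map $t\mapsto E|t^{1/2}+\sigma Z|$ has derivative $\{2\Phi(t^{1/2}/\sigma)-1\}/(2t^{1/2})$, and so is strictly concave. If $V$ is an independent standard exponential variable, then $V^{1/2}Y$ is standard Normal. Jensen's inequality in $V$ gives
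$$
\lambda(u)>\gamma_1\big(b_0^2u^{4\beta}+\sigma_0^2u^{-2}\big)^{1/2}\ge\gamma_1 .
$$
The minimum of $\lambda$ is attained, so $\kappa_\beta>\gamma_1$.

**(ii) The upper bound.** We have $(E|t+Z|)^2\le t^2+2/\pi$. Indeed, equality holds at $t=0$, and for $t\ge0$ the derivative of the left side is
$$
2E|t+Z|\;E\operatorname{sgn}(t+Z)\le2t .
$$
The last inequality holds because the conditional mean of $\operatorname{sgn}(t+Z)$ given $|t+Z|$ is the nondecreasing function $\tanh(t|t+Z|)$.

Apply (5.5) to (2.2) with $T=T_n/u^2$; here $M=O(r^2)$. By (2.3) and Jensen's inequality,
$$
\sup_{\mathcal F}E\|\hat f_{\beta,T}-f\|_1\le r\big\{b_0^2u^{4\beta}+(2/\pi)\sigma_0^2u^{-2}\big\}^{1/2}+o(r).
$$
Take $u^{4\beta+2}=2/\pi$.

**(iii) The lower bound.** Suppose that along a subsequence the maximum risks of some linear estimators are $\{\ell+o(1)\}r$, with $\ell<\infty$. The class $\mathcal F$ is translation invariant and the loss is convex. So replacing $K(x,y)$ by $\int K(x+z,y+z)\,dz$ does not increase the maximum risk. We may therefore assume that
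$$
\hat f(x)=k_0+n^{-1}\sum K(x-X_i),\qquad\int K=0 .
$$

We first remove large values of $K$. Under $f=1$ we have $E|\sum K(X_i)|\le Cnr$. The Marcinkiewicz–Zygmund inequality gives $E\{\sum K(X_i)^2\}^{1/2}\le Cnr$, and hence $\|K\|_1\le Cn^{1/2}r$. Put
$$
K_2=KI(|K|>nr^{3/2}),\qquad K_1=K-K_2,\qquad\eta=\|K_2\|_1 .
$$
The number $S$ of nonzero values $K_2(X_i)$ has mean at most $\eta r^{-3/2}$. When $S>0$, $\{\sum K(X_i)^2\}^{1/2}\ge S^{-1/2}\sum|K_2(X_i)|$. Conditioning the $i$th term on $X_i$, and using Jensen's inequality, gives
$$
n\eta\,(1+\eta r^{-3/2})^{-1/2}\le Cnr .
$$
Thus $\eta\le Cr^{1/2}$.

For $f\in\mathcal F$, write $\hat f(x)-f(x)=W+W_2$. Here $W_2$ is the centred average of the $K_2(x-X_i)$, and $W$ is the bias $b(x)$ plus the centred average of the $K_1(x-X_i)$. Let $\chi(t)$ be $t/r^{3/2}$ truncated to $[-1,1]$. Then
$$
E|W+W_2|\ge E|W|-r^{3/2}+E\{W_2\chi(W)\}.
$$
The variable $W'=W-K_1(x-X_1)/n$ is independent of $X_1$, and equals $W$ whenever $K_2(x-X_1)\ne0$. So
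$$
|E\{W_2\chi(W)\}|=|EK_2(x-X_1)|\,\big|E\{\chi(W)-\chi(W')\}\big|\le C\eta\,r^{-3/2}\|K\|_1/n\le Cn^{-1/2}=o(r).
$$
Let $\hat K(k)$ and $\hat K_1(k)$ denote complex Fourier coefficients, and put $\sigma^2=n^{-1}\sum_{k\ne0}|\hat K_1(k)|^2$. Then $\operatorname{var}W\ge\sigma^2\inf f$. By (5.5), uniformly in $x$ and $f$,
$$
E|\hat f(x)-f(x)|\ge E\big|b(x)+(\inf f)^{1/2}\sigma Z\big|-o(r). \tag{5.6}
$$

Let $b$ be the maximum of $L|1-\hat K(k)|\nu_k^{-\beta}$ over $\nu_k\ge T_n^{1/2}$. For a maximizing $k$, take
$$
f=1+2^{1/2}L\nu_k^{-\beta}\cos2\pi k\cdot x .
$$
For large $n$ this density lies in $\mathcal F$, and it tends uniformly to 1. For uniform $x$, its bias is distributed as $k_0-1+bY$. By (5.6), symmetry and convexity,
$$
\{\ell+o(1)\}r\ge E\big|bY+\{1-o(1)\}\sigma Z\big|. \tag{5.7}
$$
Write $b=rb_0u^{2\beta}$. By (5.7), $u$ is bounded, and we may assume $u\to u_0\ge0$. If $v>u_0$, then for large $n$ and all $k$ with $\nu_k\ge T_n^{1/2}$,
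$$
|\hat K_1(k)|\ge1-(v^2\nu_k/T_n)^\beta-\eta .
$$
By (2.1), $\liminf\sigma/r\ge\sigma_0/v$. Letting $v\downarrow u_0$ in (5.7) shows that $u_0>0$ and $\ell\ge\lambda(u_0)\ge\kappa_\beta$. ∎

### Proof of Theorem 3.1

We cut $g$ into small overlapping pieces, and show that each piece is almost uncorrelated with exponentials of the rest. The correlations are controlled by box norms.

**(i) Box norms.** Let $x_i^0,x_i^1$, $1\le i\le k$, be independent and uniform on $[0,1)$. For $\omega\in\{0,1\}^k$ put $x^\omega=(x_1^{\omega_1},\dots,x_k^{\omega_k})$. For a bounded real $g$ on $I^k$, and $p=2^k$, define
$$
\|g\|_\square^p=E\prod_\omega g(x^\omega).
$$
Repeated use of the Cauchy–Schwarz inequality gives two standard facts (see [11]):
$$
\Big|E\prod_\omega g_\omega(x^\omega)\Big|\le\prod_\omega\|g_\omega\|_\square,\qquad\Big|\int g\prod_{i=1}^kF_i\Big|\le\|g\|_\square. \tag{5.8}
$$
In the second, the $F_i$ are complex, $|F_i|\le1$, and $F_i$ does not depend on $x_i$. The first shows that $\|\cdot\|_\square$ is a seminorm. By Hölder's inequality, $\|g\|_\square\le\|g\|_p$.

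Consider a grid of congruent rectangles $R$ partitioning $I^k$. Write $\|g\|_{\square(R)}$ for the box norm of the restriction of $g$ to $R$, rescaled to $I^k$. If $F$ is real and does not depend on $x_i$ within each $R$, then
$$
\|gF\|_\square^2\le\|gF^2\|_p\,\max_R\|g\|_{\square(R)}. \tag{5.9}
$$
To see this, condition on the grid intervals containing the $2k$ variables. By (5.8) and Hölder's inequality, $\|gF\|_\square^p$ is at most the average of $\|gF\|_{\square(R)}^p$. Within $R$, apply (5.8) with $g_\omega=g$ if $\omega_i=0$ and $g_\omega=gF^2$ if $\omega_i=1$. This gives $\|gF\|^2_{\square(R)}\le\|g\|_{\square(R)}\|gF^2\|_{\square(R)}$. Bound the last factor by the normalized $L_p$ norm on $R$, and average.

**LEMMA 5.1.** *Let $\|\cdot\|$ be an $L_p$ norm with $p$ even, or the box norm on $I^k$ with $p=2^k$. If $G_l(\cdot,y)$, $0\le l\le m$, are bounded and satisfy $\Delta_lG_l=G_l$ in the variable $y\in[0,1)$, then*
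$$
\Big(\int\Big\|\sum_lG_l\Big\|^pdy\Big)^{2/p}\le(p-1)\sum_l\Big(\int\|G_l\|^pdy\Big)^{2/p}.
$$

*Proof.* For $l\ge1$ put $H=G_0+\dots+G_{l-1}$, $s^p=\int\|H\|^p$ and $t^p=\int\|G_l\|^p$. Expand $\|H+G_l\|^p$ multilinearly. Changing the $l$th binary digit of $y$ fixes $H$ and reverses the sign of $G_l$. So terms with an odd number of factors $G_l$ integrate to zero. By (5.8) and Hölder's inequality, the others total at most
$$
\sum_i\binom p{2i}s^{p-2i}t^{2i}\le\{s^2+(p-1)t^2\}^{p/2},
$$
since $\binom p{2i}\le\binom{p/2}i(p-1)^i$. Induction on $l$ finishes the proof. ∎

Applying the lemma in each coordinate, we obtain for blocks $g_j$ of distinct indices, and even $p$,
$$
\Big\|\sum g_j\Big\|_p\le C\Big(\sum\|g_j\|_\infty^2\Big)^{1/2}. \tag{5.10}
$$

**(ii) The pieces.** Let $2\le k\le\ell\le m$. Define
$$
\mathcal A=\Big\{a\in\mathbb Z^k:\ \sum a_i=m-\ell,\ -\ell\le a_i<m\Big\},\qquad M=\binom{\ell-1}{k-1}.
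$$
Then $\#\mathcal A/M\le C(m/\ell)^{k-1}$. Say that $j$ *exceeds* $a$ if $j_i>a_i$ for every $i$. If $g$ is a sum of blocks of levels at most $m$, let $g^a$ be the sum of those blocks whose indices exceed $a$. An *$a$-rectangle* is a dyadic rectangle with sides $2^{-\max(a_i,0)}$. Three facts follow directly from the definitions.

(P1) An index of level $m-t$ exceeds exactly $\binom{\ell-t-1}{k-1}$ members of $\mathcal A$, this number being read as zero if $\ell-t<k$. Each $a$ is exceeded by at most $M$ indices of any one level up to $m$.

(P2) If $j$ exceeds $a$, a block of index $j$, restricted to an $a$-rectangle and rescaled, is again a block. Its level is $|j|-\sum\max(a_i,0)$, which is at most $\ell$ when $|j|\le m$.

(P3) If $j_i\le a_i$, a block of index $j$ does not depend on $x_i$ within any $a$-rectangle.

Let $\mathcal G_k(m)$ be the set of sums $\sum_{|j|=m}g_j$ on $I^k$ in which $g_j$ is a block of index $j$ and $|g_j|\le1$. By (5.10) their $L_p$ norms are $O\{(m+1)^{(k-1)/2}\}$. Their box norms are of smaller order.

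**LEMMA 5.2.** *For each $k\ge2$ there are $C$ and $c_k\in(0,\frac14]$ such that $\|g\|_\square\le C(m+1)^{(k-1)/2-c_k}$ for all $m$ and all $g\in\mathcal G_k(m)$.*

*Proof.* Let $k\ge1$, $p=2^k$ and $g\in\mathcal G_{k+1}(m)$. Call the last variable $y$, and let $G_l$ collect the blocks with $j_{k+1}=l$. Then $G_l(\cdot,y)\in\mathcal G_k(m-l)$ for each $y$. By definition,
$$
\|g\|_\square^{2p}=\iint\|g(\cdot,y)g(\cdot,y')\|_\square^p\,dy\,dy' .
$$
Lemma 5.1, used in $y$ and then in $y'$, together with Minkowski's inequality, yields
$$
\|g\|_\square^4\le C\sum_{l,l'}\sup_{y,y'}\|G_l(\cdot,y)G_{l'}(\cdot,y')\|_\square^2. \tag{5.11}
$$
If $k=1$, the seminorm on the right is the absolute value of the integral. Terms with $l\ne l'$ then vanish by orthogonality. This proves the lemma in two dimensions, with $c_2=\frac14$.

Now assume the lemma in dimension $k\ge2$. We may take $m$ large. Put $\eta=c_k/(2k)$ and $\ell=\lceil m^{1-\eta}\rceil$. By (5.10), every term in (5.11) is at most $Cm^{2k-2}$. We use this bound for the $O(m\ell)$ terms with $|l-l'|<\ell$.

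Each remaining term involves a product $uv$, where $u\in\mathcal G_k(m_1)$, $v\in\mathcal G_k(m_2)$ and $m_2+\ell\le m_1\le m$. Form the pieces of $u$, with $m_1$ in place of $m$. By (P1), $u=M^{-1}\sum_au^a$.

Fix $a$. No index of level $m_2$ exceeds $a$. So $v=F_1+\dots+F_k$, where $F_i$ is a sum of blocks of $v$ with $j_i\le a_i$. By (P2) and the induction hypothesis,
$$
\|u^a\|_{\square(R)}\le C\ell^{(k-1)/2-c_k}
$$
on every $a$-rectangle $R$. By (5.10) and Hölder's inequality, $\|u^aF_i^2\|_p\le C\ell^{(k-1)/2}m^{k-1}$. Hence (P3) and (5.9) give $\|u^aF_i\|_\square^2\le C\ell^{k-1-c_k}m^{k-1}$. Summing over $i$ and $a$ by the triangle inequality,
$$
\|uv\|_\square^2\le Cm^{2k-2}(m/\ell)^{k-1}\ell^{-c_k}.
$$
Substitution in (5.11) gives
$$
\|g\|_\square^4\le Cm^{2k}\big\{\ell/m+(m/\ell)^{k-1}\ell^{-c_k}\big\}\le Cm^{2k-\eta}.
$$
Thus we may take $c_{k+1}=\eta/4$. ∎

**(iii) The characteristic function.** The next step adapts the differential equation method for locally dependent sums [19] to a variance that depends on $x$.

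Let $g$ be as in the theorem, with $m$ large. Its blocks of level $m-t$ are bounded by $C2^{-t/2}m^{-(d-1)/2}$, and $\|g\|_2\le C$. Form its pieces with $k=d$ and $\ell=\lceil m^{1-c_d/d}\rceil$, and put $\varepsilon=(\ell/m)^{(d-1)/2}$. Then $\#\mathcal A/M\le C\varepsilon^{-2}$. Summing over levels, and using (5.10), (P1), (P2) and Lemma 5.2, we find that
$$
\|g^a\|_4\le C\varepsilon,\qquad\|g^a\|_{\square(R)}\le C\varepsilon\ell^{-c_d}\quad\text{on every $a$-rectangle }R. \tag{5.12}
$$
By (P1), a block of level $m-t$ occurs in $M^{-1}\sum g^a$ with a weight between $1-Ct/\ell$ and 1. So, with $Q=M^{-1}\sum(g^a)^2$,
$$
\Big\|g-M^{-1}\sum g^a\Big\|_2\le C/\ell,\qquad\int Q\le\|g\|_2^2. \tag{5.13}
$$

Fix $a$. Call $a'\in\mathcal A$ *far* if $a'_i+\ell\le a_i$ for some $i$. In that case every block in $g^{a'}$ has $j_i\le a_i$, for that same $i$. At most $(d\ell)^{d-1}\le CM$ members of $\mathcal A$ are not far. Let $Q^a$ be their contribution to $Q$. By (5.12), $\|Q^a\|_2\le C\varepsilon^2$.

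For $0\le s\le z$, define
$$
\Psi=\exp\{\mathrm isg-\tfrac12(z^2-s^2)Q\},\qquad\Psi^a=\exp\{\mathrm is(g-g^a)-\tfrac12(z^2-s^2)(Q-Q^a)\}.
$$
By (P3), on each $a$-rectangle $\Psi^a$ is a product of $d$ functions of modulus at most one, the $i$th of which does not depend on $x_i$. By (5.8) and (5.12),
$$
\Big|\int g^a\Psi^a\Big|\le C\varepsilon\ell^{-c_d}.
$$
Also $|\Psi^a-(1-\mathrm isg^a)\Psi|\le\frac12z^2\{Q^a+(g^a)^2\}$. Therefore
$$
\Big|\int\{g^a-\mathrm is(g^a)^2\}\Psi\Big|\le C\big(\varepsilon\ell^{-c_d}+z^2\varepsilon^3\big).
$$
Sum over $a$, divide by $M$ and use (5.13). By the choice of $\ell$,
$$
\Big|\int(g-\mathrm isQ)\Psi\Big|\le C\big(\ell^{-1}+\varepsilon^{-1}\ell^{-c_d}+z^2\varepsilon\big)\le C(1+z^2)m^{-c}.
$$
The left side is the modulus of $(d/ds)\int\Psi$. Integrating over $0\le s\le z$, and then using Jensen's inequality and (5.13), we obtain
$$
\int\cos zg\ \ge\ \int e^{-z^2Q/2}-Cz(1+z^2)m^{-c}\ \ge\ e^{-z^2\|g\|_2^2/2}-Cz(1+z^2)m^{-c}. \tag{5.14}
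$$

**(iv) Conclusion.** The case $q=2$ is trivial. For $q<2$ we have $|y|^q=C_q\int_0^\infty(1-\cos zy)z^{-1-q}dz$, and so
$$
\|g\|_q^q-\gamma_q^q\|g\|_2^q=C_q\int_0^\infty\Big(e^{-z^2\|g\|_2^2/2}-\int\cos zg\Big)z^{-1-q}\,dz .
$$
Bound the bracket by $Cz^2$ for $z<m^{-c/4}$, by 2 for $z>m^{c/4}$, and by (5.14) in between. The integral is then at most a constant times a negative power of $m$. Taking $q$th roots proves the theorem. ∎

### Proof of Theorem 3.2

**LEMMA 5.3.** *Let $f\le B$, and let $\mathcal B$ be a finite orthonormal system with $\sum_{h\in\mathcal B}h^2\le n^{1/2}$. If $\Gamma$ is a convex function of $(\bar h)_{h\in\mathcal B}$ with Euclidean Lipschitz constant at most one, then $\operatorname{var}\Gamma\le(4B+2)/n$.*

*Proof.* Identify a subgradient at the observed point with a function $w$ in the span of $\mathcal B$, so that $\|w\|_2\le1$. Replacing $X_i$ by an independent copy $X_i'$ lowers $\Gamma$ by at most $|w(X_i)-w(X_i')|/n$. The Efron–Stein inequality [4, Theorem 3.1] bounds the variance by the expected sum of the squared decreases. Thus
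$$
\operatorname{var}\Gamma\le2n^{-1}\Big[E\Big\{n^{-1}\sum w(X_i)^2\Big\}+B\Big].
$$
The average in braces is at most $B$ plus the Frobenius norm of the centred empirical Gram matrix of $\mathcal B$. The mean square of that norm is at most $n^{-1}E\{\sum_hh(X_1)^2\}^2\le1$. ∎

For $l\le J$, let $\mathcal C_l$ be the cube in $\mathbb R^{D_l}$ with centre $(\bar h)_{h\in\mathcal H_l}$ and half-side $An^{-1/2}$. Adding $s_l$ to $\hat f$ projects its level-$l$ coefficients onto $\mathcal C_l$. Formula (3.1) therefore projects them onto the closed $\rho_l$-neighbourhood of $\mathcal C_l$, which is convex.

Let $\delta_l$ be the distance from the level-$l$ coefficients of $f$ to $\mathcal C_l$. Put $\zeta_l=(\delta_l-\rho_l)_+$ and $\zeta^2=\sum_{l\le J}\zeta_l^2$. For $h\in\mathcal H_l$,
$$
E(\bar h-E\bar h)^4\le C(n^{-2}+2^ln^{-3})\le Cn^{-2}.
$$
Since $(|y|-\tau)_+^2\le y^4/\tau^2$, it follows that $E\delta_l^2\le CD_l/(nA^2)\le\rho_l^2$ for large $n$. Hence $E\zeta_l^2\le\operatorname{var}\delta_l\le C/n$, by Lemma 5.3. As $J\le C\log n$, this gives the stated bound on $E\zeta^2$.

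Projection onto a convex set is a contraction, and it moves the true coefficients by $\zeta_l$. So the correction increases the $L_2$ error at level $l$ by at most $\zeta_l$. Consequently
$$
\|\tilde f-f\|_2\le\|\hat f-f\|_2+\zeta,\qquad\|\Pi_m(\tilde f-f)\|_2\le\|\Pi_m(\hat f-f)\|_2+\zeta. \tag{5.15}
$$
At a level $l\le m$, the coefficients of $\tilde f$ lie within $\rho_l$ of $\mathcal C_l$, and those of $f$ lie within $\rho_l+\zeta_l$ of it. We may thus write
$$
\tilde f-f=g+g'+\Pi_m(\tilde f-f),
$$
where $g$ and $g'$ involve only levels up to $m$, the coefficients of $g$ are bounded by $2An^{-1/2}$, and $\|g'\|_2\le C\rho_m+\zeta$. After rescaling, Theorem 3.1 gives
$$
\|g\|_q\le\gamma_q\|g\|_2+CAm^{-c}(D_m/n)^{1/2}.
$$
Now $\|g\|_2\le\|\tilde f-f\|_2+\|g'\|_2$. Bounding the $L_q$ norms of the other two summands by their $L_2$ norms, and applying (5.15), completes the proof. ∎

### Proof of Theorem 3.3

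All estimates below are uniform over $f\in\mathcal F$.

**(i) The $L_2$ error.** For large $n$ there is a candidate $g_0$ with $\beta\le b\le\beta+1/n$ and $T=\lceil T_n\rceil$. Its integrated squared bias is at most $L^2T_n^{-2\beta}$. As in (2.3), $E\|g_0-f\|_2^2\le\{1+o(1)\}r_n^2$. By Lemma 5.3, $\|g_0-f\|_2$ has variance $O(1/n)=o(r_n^2)$.

Let $\tau$ be the largest value of $|n_2^{-1}\sum_{i>n_1}w(X_i)-\int wf|$ as $w$ runs through the nonzero differences of two candidates, normalized in $L_2$. There are polynomially many such $w$, and each satisfies $\int w^2f\le C$ and $|w|\le n^{1/4}$. Bernstein's inequality, applied conditionally on the first $n_1$ observations, gives $E\tau^2\le Cn^{-1}(\log n)^2$.

By the definition of $\hat f$,
$$
\|\hat f-f\|_2^2\le\|g_0-f\|_2^2+2\tau\|\hat f-g_0\|_2 .
$$
With the triangle inequality, this gives $\|\hat f-f\|_2\le\|g_0-f\|_2+2\tau$. Therefore
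$$
\|\hat f-f\|_2\le r_n+V,\qquad V\ge0,\quad EV^2=o(r_n^2). \tag{5.16}
$$

**(ii) The selected cutoff.** Let $\hat T$ be the value of $T$ selected. Let $\Gamma\ge0$ be defined by $\Gamma^2=\sum\bar\psi_k^2$, the sum being over $T_n\le\nu_k<37T_n$ and the averages over the first $n_1$ observations. Then
$$
E\Gamma^2\ge\{N(37T_n)-N(T_n)\}/n_1\sim36\,r_n^2(\beta+1)/\beta,
$$
and $\operatorname{var}\Gamma=O(1/n)$ by Lemma 5.3. So $P(\Gamma\ge6r_n)\to1$.

If $\hat T>148T_n$, the weights of $\hat f$ on these frequencies are at least $\frac12$. Then $\|\hat f-f\|_2\ge\Gamma/2-LT_n^{-\beta}\ge\Gamma/2-r_n$. In view of (5.16),
$$
P(\hat T>148T_n)\to0. \tag{5.17}
$$

**(iii) The high Haar levels.** In one dimension,
$$
\|\Delta_{j+1}g\|_2^2\le\|g-E_jg\|_2^2\le2^j\int_0^{2^{-j}}\|g(\cdot+t)-g\|_2^2\,dt\le C\sum_k\min(1,k^24^{-j})\langle g,\psi_k\rangle^2 .
$$
Hence $\sum_j2^j\|\Delta_jg\|_2^2\le C\|g\|_{(1/2)}^2$. Applying this in each coordinate gives $\sum_j2^{|j|}\|\Delta_jg\|_2^2\le C\|g\|^2_{(1/2)}$ on $I^d$. Therefore
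$$
\|\Pi_mg\|_2\le C2^{-m/2}\|g\|_{(1/2)}. \tag{5.18}
$$

Fix $v\ge148$, and choose $m$ with $v^2T_n\le2^m<2v^2T_n$. Split $\hat f-f$ into its frequencies with $\nu_k<vT_n$ and the rest. If $\hat T\le148T_n$, the second part comes from $f$ alone. Applying (5.18) to the first part gives
$$
\|\Pi_m(\hat f-f)\|_2\le Cv^{-1/2}\|\hat f-f\|_2+L(vT_n)^{-\beta}.
$$
If $\hat T>148T_n$, bound the left side by $r_n+V$. By (5.16) and (5.17),
$$
E\|\Pi_m(\hat f-f)\|_2^2\le\{Cv^{-1}+o(1)\}r_n^2,
$$
where $C$ does not depend on $v$.

**(iv) Conclusion.** For this $m$ we have $D_m=O(nr_n^2)=o(n^{1/2})$, so that $m\le J$ for large $n$. Also $m\asymp\log n$, and so $Am^{-c}+A^{-1/2}\to0$. Finally, $E\zeta^2=o(r_n^2)$. Theorem 3.2 and Minkowski's inequality now give
$$
\limsup_{n\to\infty}\ r_n^{-1}\sup_{\mathcal F}\big(E\|\tilde f-f\|_q^2\big)^{1/2}\le\gamma_q+Cv^{-1/2}.
$$
Let $v\to\infty$. ∎
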